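\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\clust}{cluster}

\title{Sharp Growth Laws for the Trajectory Length of\\
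Variable-Smoothing Full-Splitting Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the length of the primal trajectory can grow in S-FSPS, the smoothing-based full-splitting method of Bo\c t, Li, and Tao for nonsmooth fractional programs. A planar spiral due to Tao shows that this length can be infinite. Let $\gamma_k$ be the smoothing parameters and let $\omega_k\ge0$ be nonincreasing. In every dimension $d\ge3$, some run travels at least $\sum_{k<N}\gamma_k\omega_k-O(1)$ in its first $N$ iterations if and only if $\sum_k\gamma_k\omega_k^2<\infty$. On two-dimensional feasible sets the criterion is
\[
\sum_k\gamma_k\omega_k^2\log^2(e+1/\omega_k)<\infty,
\]
under a decay condition on $\gamma_k$ that all power schedules satisfy. The planar upper bound allows a nonsmooth numerator and a nonsmooth denominator, and it uses no Kurdyka--\L ojasiewicz assumption. Every admissible growth profile can be combined with a prescribed cluster set, such as a point, a sphere, or any continuum in a hyperplane. For gradient descent we characterize all possible pairs of a cluster set and a monotone lower bound on the gradient norms.
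\end{abstract}

\section{Introduction}

A descent method controls the squares of its steps, whereas the length of its trajectory is the sum of the steps themselves. A Kurdyka--\L ojasiewicz (KL) inequality links the two and makes the length finite \cite{AMA}. Without one, the usual estimate comes from the Cauchy--Schwarz inequality: the length grows at most like the square root of the sum of the stepsizes. That estimate takes no account of the room available to the trajectory. This paper measures the effect of that constraint.

We work with the smoothing-based full-splitting proximal subgradient method (S-FSPS) of Bo\c t, Li, and Tao \cite{BLT}. Tao \cite{Tao1} used a Whitney extension to make it follow a spiral in a disc, with a circle as cluster set. For the harmonic schedule of that example, the length after $N$ iterations has order $\log\log N$, while the Cauchy--Schwarz bound has order $\sqrt{\log N}$. Later work gives convergence under KL hypotheses, for S-FSPS \cite{Tao2} and for a related variable-smoothing method \cite{XLP}. The path-length bounds of \cite{GBR} for gradient descent also require structure, such as convexity or a gradient inequality. We ask which growth rates are possible under the standing assumptions alone.

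Slow runs are familiar in complexity theory. Cartis, Gould, and Toint \cite{CGT} show that steepest descent may need almost $\epsilon^{-2}$ iterations to reach gradient norm $\epsilon$. Gratton, Sim, and Toint \cite{GST} prove the bound $o(\epsilon^{-2})$ for each fixed function. The steepest-descent examples in these papers are univariate and their iterates escape to infinity, so they do not apply on a compact feasible set. Oracle lower bounds on compact sets \cite{BM} use an instance that changes with $\epsilon$. Here one bounded trajectory must be long at all scales.

Such a trajectory has to fold, and two of its points can be close only if their objective values are close. In the plane this is a real restriction. Its qualitative forerunners are the work of Besicovitch and Schoenberg on plane arcs \cite{BS} and the borderline Morse--Sard theorems of \cite{Bates,BKK}. Yomdin's entropy bound for near-critical values \cite{Yomdin} gives no decay of their measure at this borderline regularity. We show that the restriction costs exactly a squared logarithm in the sum of squared residuals, and that it disappears in dimension three.

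\paragraph{Contributions}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.3em]
\item \textbf{A stronger descent estimate in the plane.}
The residuals $s_k$ of S-FSPS are known to satisfy $\sum_k\gamma_ks_k^2<\infty$. On planar feasible sets, under condition \eqref{eq:mild} on the schedule, we prove that $\sum_k\gamma_ks_k^2\log^2(e+1/s_k)<\infty$.

\item \textbf{Exact criteria with prescribed cluster sets.}
These two estimates are the only restrictions on monotone growth profiles (Theorem~\ref{thm:main}). For the harmonic schedule, the optimal length bounds are $o(\sqrt{\log N}/\log\log N)$ in the plane and $o(\sqrt{\log N})$ in higher dimensions. Both remain optimal among convergent runs, and among runs that cluster on a circle.

\item \textbf{A classification for gradient descent.}
For nonincreasing nonsummable stepsizes in dimension $d\ge2$, we determine which cluster sets occur together with which monotone lower bounds on the gradient norms (Theorem~\ref{thm:gd}).
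\end{enumerate}

The device of prescribing an orbit and a jet along it is taken from \cite{Tao1}, and extension from a fractal arc goes back to Whitney \cite{Whitney}. Our planar curves are Hilbert polygons with gaps, in the spirit of Osgood \cite{Osgood}. The spatial ones are truncated snowflake curves of the kind studied by Assouad \cite{Assouad}.

\paragraph{Organization}
Section~\ref{sec:algorithm} describes the method and states the main theorem. Section~\ref{sec:tools} proves a planar packing inequality and recalls the extension criterion. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper bound and the construction. Section~\ref{sec:gd} covers composite and smooth problems, and Section~\ref{sec:conclusion} lists what remains open. The polygonal constructions are in the appendices.

\section{S-FSPS and the Length-Growth Question}\label{sec:algorithm}

We write $\|\cdot\|$ for the Euclidean norm, $|E|$ for Lebesgue measure or length, and $\clust(x^k)$ for the set of cluster points of a sequence. The dimension of a convex set is that of its affine hull. The Moreau envelope of $g$ is $g_\gamma(u):=\min_v\{g(v)+\|v-u\|^2/(2\gamma)\}$. The problem is
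\begin{equation}\label{eq:problem}
\min_{x\in\cS}\ \frac{g(Ax)+h(x)}{f(Kx)},
\end{equation}
and an \emph{instance} always means data satisfying the hypotheses of \cite{BLT,Tao1}, which are as follows.

\begin{assumption}\label{ass}
The set $\cS\subseteq\R^n$ is nonempty, compact, and convex, and $A,K$ are nonzero linear maps. The functions $f,g$ are proper, lower semicontinuous, and convex. The gradient of $h$ is $L_{\nabla h}$-Lipschitz near $\cS$. In addition,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $K(\cS)\subseteq\operatorname{int}\dom f$ and $f\circ K>0$ on $\cS$;
\item $\inf_{\cS}(g\circ A+h)>0$;
\item for some $\ell>0$ and all $x\in\cS$, the set $\partial g(Ax)$ contains a vector of norm at most $\ell$.
\end{enumerate}
\end{assumption}

A point $x\in\cS$ is \emph{limiting lifted stationary} if
\[
0\in f(Kx)\bigl(A^*\partial g(Ax)+\nabla h(x)+N_{\cS}(x)\bigr)-\bigl(g(Ax)+h(x)\bigr)K^*\partial f(Kx),
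\]
where $N_{\cS}$ is the normal cone.

\begin{lemma}[{\cite[Lemma 2.4]{Tao1}, \cite[Lemma 2.5]{Tao2}}]\label{lem:moreau}
Put $g_0:=g$. For $u\in A(\cS)$ and $0\le\gamma'<\gamma$,
\[
\|\nabla g_\gamma(u)\|\le\ell,\qquad 0\le g_{\gamma'}(u)-g_\gamma(u)\le\tfrac12\ell^2(\gamma-\gamma').
\]
\end{lemma}

We state \cite[Algorithm 4.1]{BLT} with its dual update written through the envelope.

\begin{algorithm}[S-FSPS]
A \emph{schedule} is a positive nonincreasing sequence with $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$. Given a schedule and $\chi>1$, put $\delta_k:=\chi(L_{\nabla h}+\|A\|^2/\gamma_k)$. From $x^0\in\cS$, an arbitrary $z^0$, and $\theta_0>0$, iterate
\begin{align*}
y^{k+1}&\in\partial f(Kx^k),\\
x^{k+1}&=\Proj_{\cS}\bigl(x^k-\delta_k^{-1}(\nabla h(x^k)+A^*z^k-\theta_kK^*y^{k+1})\bigr),\\
z^{k+1}&=\nabla g_{\gamma_k}(Ax^{k+1}),\qquad
\theta_{k+1}=\frac{g_{\gamma_k}(Ax^{k+1})+h(x^{k+1})}{f(Kx^{k+1})}.
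\end{align*}
\end{algorithm}

The product $\gamma_k\delta_k$ stays between two positive constants. Define
\[
s_k:=\delta_k\|x^{k+1}-x^k\|,\qquad
\cL_N:=\sum_{k<N}\|x^{k+1}-x^k\|,\qquad
\Gamma_N:=\sum_{k<N}\gamma_k .
\]
The growth of $\cL_N$ is governed by the functions
\[
\Theta_2(s):=s^2\log^2(e+1/s),\qquad \Theta_d(s):=s^2\quad(d\ge3),\qquad\Theta_d(0):=0 .
\]
The ratio $\Theta_d(s)/s^2$ is nonincreasing. The ratio $\Theta_d(s)/s$ is nondecreasing, because $\log(e+1/s)\ge 2/(1+es)$. In particular,
\begin{equation}\label{eq:theta}
\Theta_d(ts)\le\max\{t,t^2\}\,\Theta_d(s)\qquad(s,t\ge0).
\end{equation}
The planar upper bound will use the condition
\begin{equation}\label{eq:mild}
\sum_{k\ge1}\frac{\gamma_k\log k}{k}<\infty .
\end{equation}
It holds for every power schedule, and whenever $\gamma_k=O((\log k)^{-a})$ for some $a>2$.

\begin{definition}
A compact set $\Omega\subseteq\R^d$ is \emph{approachable} if there is a bounded, continuous, injective curve $q:[0,\infty)\to\R^d\setminus\Omega$ whose set of limit points as $t\to\infty$ is $\Omega$.
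\end{definition}

Points, spheres, and all continua contained in a hyperplane are approachable. In the plane, the approachable sets are exactly the continua that are boundaries of connected open sets; see Remark~\ref{rem:approachable}.

\begin{theorem}\label{thm:main}
Fix $d\ge2$, a schedule $\{\gamma_k\}$, a nonincreasing sequence $\omega_k\ge0$, and an approachable set $\Omega\subseteq\R^d$. If $d=2$, assume \eqref{eq:mild}. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sum_k\gamma_k\Theta_d(\omega_k)<\infty$.
\item On some instance with $n=d$, a run of S-FSPS satisfies
\[
\clust(x^k)=\Omega,\qquad \|x^{k+1}-x^k\|\ge\gamma_k\omega_k\quad\text{for all large }k,
\]
and every point of $\Omega$ is limiting lifted stationary.
\item On some instance with $\dim\cS\le d$, a run of S-FSPS satisfies $\cL_N\ge\sum_{k<N}\gamma_k\omega_k-B$ for a constant $B\ge0$ and all $N$.
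\end{enumerate}
Condition \eqref{eq:mild} is used only for \textup{(c)}$\Rightarrow$\textup{(a)}.
\end{theorem}

\begin{corollary}\label{cor:rates}
Let $d$, $\{\gamma_k\}$, and $\Omega$ be as in Theorem~\ref{thm:main}, and consider instances with $\dim\cS\le d$. Put $a_2:=1$ and $a_d:=0$ for $d\ge3$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every run satisfies $\cL_N=o\bigl(\sqrt{\Gamma_N}/(\log\Gamma_N)^{a_d}\bigr)$.
\item For every positive sequence $\rho_N\to0$, some run satisfies $\cL_N\ge\rho_N\sqrt{\Gamma_N}/(\log\Gamma_N)^{a_d}$ for infinitely many $N$.
\item A run with $\cL_N\ge\sqrt{\Gamma_N}/(\log\Gamma_N)^{a}$ for all large $N$ exists if and only if $a>a_d+\frac12$.
\end{enumerate}
The runs in \textup{(ii)} and \textup{(iii)} can be chosen with cluster set $\Omega$.
\end{corollary}

The theorem is proved in Section~\ref{sec:proof} and the corollary in Appendix~\ref{app:rates}.

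\section{Packing Inequality and Extension Criterion}\label{sec:tools}

In the application of the next result, $u$ is an objective level, $\xi(u)$ records where the trajectory crosses that level, and $\sigma(u)$ is the residual there.

\begin{theorem}[Planar packing inequality]\label{thm:packing}
Let $E\subseteq\R$ be measurable, let $\xi:E\to\R^2$ be bounded, and let $\sigma:E\to(0,\infty)$ be bounded and measurable. Suppose that, for some $M>0$,
\[
|u-u'|\le M\bigl(\|\xi(u)-\xi(u')\|^2+\sigma(u)^2+\sigma(u')^2\bigr)\qquad(u,u'\in E).
\]
Then $\int_E\log^2(e+1/\sigma(u))\,du<\infty$.
\end{theorem}

\begin{proof}
\textbf{Step 1: regions attached to dyadic intervals.}
We may assume $E\ne\varnothing$. After rescaling $E$, $\xi$, and $\sigma$, we may also assume $\|\xi\|\le1$, $\sigma\le1$, and $M=\frac12$. Then $E$ is bounded, and the functions $q_u(x):=\|x-\xi(u)\|^2+\sigma(u)^2$ satisfy
\begin{equation}\label{eq:q}
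|u-u'|\le q_u(x)+q_{u'}(x)\qquad(x\in\R^2).
\end{equation}
Fix $N$. Let $\mathcal D$ be the family of half-open dyadic intervals $I$, with $2^{-N}\le|I|\le1$, that contain a point $u_I\in E$ with $\sigma(u_I)^2\le|I|$. This family is finite and contains the parent of each of its members of length less than one. All intervals below belong to $\mathcal D$. Fix the points $u_I$, let $E_0$ be the set they form, and define
\begin{gather*}
\rho(x):=\min_{u\in E_0}q_u(x)^{1/2},\qquad
\psi_I(x):=\min_{u\in E_0}\{\dist(u,I)+2q_u(x)\},\\
W_I:=\{\psi_I<8|I|\},\qquad W_I':=\{\psi_I\le4|I|\},\qquad
\mu_I:=|I|^{-1/2}\int_{W_I}\rho .
\end{gather*}
Every $W_I$ lies in the disc of radius $3$ about the origin. The set $W_I'$ contains the disc of radius $|I|^{1/2}$ about $\xi(u_I)$. If $J\subsetneq I$, then $\psi_I\le\psi_J$ and $|J|\le|I|/2$. Hence
\begin{equation}\label{eq:nested}
|W_I'|\ge|I|,\qquad W_J\subseteq W_I'\quad(J\subsetneq I).
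\end{equation}

\medskip\noindent\textbf{Step 2: bounded overlap.}
Fix $x$. Let $u_*$ attain the minimum in $\rho(x)$, and let $u$ attain the minimum in $\psi_I(x)$. If $x\in W_I$, then $\rho(x)^2<4|I|$, and \eqref{eq:q} gives
\[
\dist(u_*,I)\le\dist(u,I)+q_u(x)+q_{u_*}(x)\le\psi_I(x)<8|I| .
\]
At most $18$ intervals of each length have this property. Summing a geometric series over the lengths, we obtain an absolute constant $C_0$ with
\begin{equation}\label{eq:overlap}
\sum_I|I|^{-1/2}\rho(x)\one_{W_I}(x)\le C_0 .
\end{equation}

\medskip\noindent\textbf{Step 3: the isoperimetric gain.}
With $u,u_*$ as in Step 2, minimality of $u$ and \eqref{eq:q} give
\[
2q_u(x)\le2q_{u_*}(x)+|u-u_*|\le3q_{u_*}(x)+q_u(x),
\]
so $q_u(x)\le3\rho(x)^2$. Almost everywhere $\nabla\psi_I(x)=4(x-\xi(u))$, and therefore $\|\nabla\psi_I\|\le7\rho$. Apply the planar Sobolev inequality $\|\phi\|_{L^2}\le\|\nabla\phi\|_{L^1}$ to the compactly supported Lipschitz function $\phi=(8|I|-\psi_I)_+$. It yields $4|I||W_I'|^{1/2}\le7|I|^{1/2}\mu_I$, so
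\[
\mu_I\ge\tfrac12(|I||W_I'|)^{1/2}.
\]
Put $M_I':=\sum_{J\subsetneq I}\mu_J$ and $M_I:=M_I'+\mu_I$. By \eqref{eq:nested} and \eqref{eq:overlap}, $M_I'\le C_0|W_I'|$. Choose $c>0$ with $2c\sqrt{C_0}+c^2\le\frac12$. Then
\begin{equation}\label{eq:recursion}
\Bigl(\sqrt{M_I'}+c\sqrt{|I|}\Bigr)^2\le M_I'+\bigl(2c\sqrt{C_0}+c^2\bigr)(|I||W_I'|)^{1/2}\le M_I .
\end{equation}

\medskip\noindent\textbf{Step 4: summation over scales.}
Let $n_I:=\sum_{J\subseteq I}\one_J$. We show by induction, starting from the shortest intervals, that $c\|n_I\|_{L^2}\le\sqrt{M_I}$. The function $n_I-\one_I$ is the sum of the $n_J$ over the children $J$ of $I$. Their supports are disjoint, so $c^2\|n_I-\one_I\|_{L^2}^2\le M_I'$. The triangle inequality and \eqref{eq:recursion} complete the induction. Summing over the intervals of length one and using \eqref{eq:overlap}, we get
\[
c^2\int_\R\Bigl(\sum_I\one_I\Bigr)^2\le\sum_I\mu_I\le9\pi C_0 .
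\]
Each $u\in E$ lies in at least $1+\min\{N,\lfloor\log_2\sigma(u)^{-2}\rfloor\}$ members of $\mathcal D$. Let $N\to\infty$ and use monotone convergence.
\end{proof}

For the construction we use the following form of the Glaeser--Whitney theorem, derived in \cite[Corollary 3.2]{Tao1} from \cite{DHLL}.

\begin{lemma}\label{lem:whitney}
Let $E\subseteq\R^d$ be nonempty. Suppose that $a:E\to\R$ and $v:E\to\R^d$ satisfy, for all $p,q\in E$,
\[
\|v(p)-v(q)\|\le M\|p-q\|,\qquad |a(p)-a(q)-\ip{v(q)}{p-q}|\le M\|p-q\|^2 .
\]
Then some $H\in C^{1,1}(\R^d)$ satisfies $H|_E=a$, $\nabla H|_E=v$, and $\Lip(\nabla H)\le32M$.
\end{lemma}

\section{Upper Bound}\label{sec:upper}

For $d\ge3$ the next statement is the known descent estimate; see \cite[Theorem 3.2 and its proof]{Tao2}. The new case is $d=2$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold with $\dim\cS\le d$. If $d=2$, assume \eqref{eq:mild}. Then every run of S-FSPS satisfies $\sum_k\gamma_k\Theta_d(s_k)<\infty$.
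\end{theorem}

\begin{proof}
Constants $C$ may depend on the run, but not on the indices. For $k\ge1$ put
\begin{gather*}
\Phi_k:=g_{\gamma_{k-1}}\circ A+h,\qquad \varphi:=f\circ K,\qquad w^k:=K^*y^{k+1}\in\partial\varphi(x^k),\\
\Delta_k:=\gamma_{k-1}-\gamma_k,\qquad \kappa_k:=\delta_k\|x^{k+1}-x^k\|^2=s_k^2/\delta_k .
\end{gather*}
Then $\Phi_k(x^k)=\theta_k\varphi(x^k)$ and $x^{k+1}=\Proj_{\cS}(x^k-G^k/\delta_k)$, where $G^k:=\nabla\Phi_k(x^k)-\theta_kw^k$.

\medskip\noindent\textbf{Step 1: a one-step inequality.}
By Assumption~\ref{ass}(i), the sequence $\{w^k\}$ is bounded, and on $\cS$ the function $\varphi$ is Lipschitz and lies between two positive constants. By Lemma~\ref{lem:moreau}, the $\Phi_k$ are uniformly Lipschitz on $\cS$, converge uniformly there to $g\circ A+h$, and satisfy $0\le\Phi_{k+1}-\Phi_k\le\frac12\ell^2\Delta_k$. Consequently $\{\theta_k\}$, $\{G^k\}$, and $\{s_k\}$ are bounded, $\theta_k>0$ from some index $k_0\ge2$ on, and
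\begin{equation}\label{eq:dtheta}
|\theta_{k+1}-\theta_k|\le C(s_k+\Delta_k).
\end{equation}
Let $k\ge k_0$ and $x\in\cS$. The gradient of $\Phi_k$ is $\delta_k$-Lipschitz on $\cS$ and $\varphi$ is convex, so
\[
\Phi_k(x^{k+1})-\theta_k\varphi(x^{k+1})\le\ip{G^k}{x^{k+1}-x^k}+\tfrac12\kappa_k .
\]
The variational inequality for the projection gives
\[
\ip{G^k}{x^{k+1}-x^k}\le\ip{G^k}{x-x^k}+s_k\|x-x^k\|-\kappa_k .
\]
Finally, $\Phi_k+\frac12L_{\nabla h}\|\cdot\|^2$ is convex on $\cS$. Combining these three facts with the bound on $\Phi_{k+1}-\Phi_k$, we find
\begin{equation}\label{eq:three}
\begin{split}
(\theta_{k+1}-\theta_k)\varphi(x^{k+1})+\tfrac12\kappa_k
\le{}&\Phi_k(x)-\theta_k\bigl[\varphi(x^k)+\ip{w^k}{x-x^k}\bigr]\\
&+\tfrac12L_{\nabla h}\|x-x^k\|^2+s_k\|x-x^k\|+\tfrac12\ell^2\Delta_k .
\end{split}
\end{equation}
Take $x=x^k$ and divide by $\varphi(x^{k+1})$. With $C_1:=2\max_{\cS}\varphi$, this gives
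\begin{equation}\label{eq:descent}
\kappa_k\le C_1(\theta_k-\theta_{k+1})+C\Delta_k .
\end{equation}
Thus $\sum_k\kappa_k<\infty$, which settles $d\ge3$. From now on $d=2$.

\medskip\noindent\textbf{Step 2: comparison of two iterates.}
We handle the nonsmooth denominator by Minty's parametrization \cite{Minty}. Let $\Pi$ be the orthogonal projection onto the subspace parallel to the affine hull of $\cS$, and put $\xi^k:=x^k+\Pi w^k$. These points form a bounded subset of a plane. For $k_0\le i<j$, the distance $R:=\|\xi^j-\xi^i\|$ satisfies
\[
R^2\ge\|x^j-x^i\|^2+2\ip{w^j-w^i}{x^j-x^i},
\]
and both terms on the right are nonnegative. By convexity,
\[
\varphi(x^i)+\ip{w^i}{x^j-x^i}\ge\varphi(x^j)-\ip{w^j-w^i}{x^j-x^i}\ge\varphi(x^j)-\tfrac12R^2 .
\]
Also $\Phi_i(x^j)\le\Phi_j(x^j)=\theta_j\varphi(x^j)$. Hence \eqref{eq:three}, with $k=i$ and $x=x^j$, implies
\[
(\theta_{i+1}-\theta_j)\varphi(x^j)\le|\theta_{i+1}-\theta_i|\,|\varphi(x^{i+1})-\varphi(x^j)|+C(R^2+s_i^2+\Delta_i).
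\]
By \eqref{eq:dtheta}, the product is at most $C(s_i+\Delta_i)(s_i+R)$. Since $s_i$ and $R$ are bounded, $\theta_{i+1}-\theta_j\le C(R^2+s_i^2+\Delta_i)$. Now sum \eqref{eq:descent} over $i<k<j$ and add $\kappa_i\le Cs_i^2$. For a constant $B>0$ we obtain
\begin{equation}\label{eq:two}
\sum_{k=i}^{j-1}(\kappa_k-B\Delta_k)\le B\bigl(\|\xi^j-\xi^i\|^2+s_i^2\bigr)\qquad(k_0\le i\le j).
\end{equation}

\medskip\noindent\textbf{Step 3: packing.}
The sums in \eqref{eq:two} need not be monotone, so we pass to running maxima, as in the rising sun lemma. For $k\ge k_0$ let
\[
V_k:=\sum_{l\ge k}(\kappa_l-B\Delta_l),\qquad u_k:=\sup_{l\ge k}V_l,\qquad\kappa_k':=u_k-u_{k+1}.
\]
Then $u_k\downarrow0$. If $\kappa_k'>0$, then $u_k=V_k$ and $\kappa_k'\le V_k-V_{k+1}\le\kappa_k$; in particular $s_k>0$. On each nonempty interval $(u_{k+1},u_k]$ set $\xi(u):=\xi^k$ and $\sigma(u):=s_k$. If $u,u'$ lie in the intervals with indices $i\le j$, then \eqref{eq:two} gives
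\[
|u-u'|\le V_i-V_j+\kappa_j\le C\bigl(\|\xi^j-\xi^i\|^2+s_i^2+s_j^2\bigr).
\]
Theorem~\ref{thm:packing} yields $\sum_k\kappa_k'\log^2(e+1/s_k)<\infty$, where indices with $s_k=0$ are omitted.

\medskip\noindent\textbf{Step 4: the contribution of smoothing.}
The remainders $\kappa_k'':=\kappa_k-\kappa_k'\ge0$ satisfy
\[
\sum_{l\ge k}\kappa_l''=\sum_{l\ge k}\kappa_l-u_k\le\sum_{l\ge k}\kappa_l-V_k=B\gamma_{k-1}.
\]
Summation by parts and \eqref{eq:mild} give $\sum_k\kappa_k''\log^2(e+k)<\infty$. Together with Step 3, this shows that $\kappa_k\log^2(e+1/s_k)=\Theta_2(s_k)/\delta_k$ is summable over the indices with $s_k\ge1/k$. The other indices contribute at most $\delta_0^{-1}\sum_{k\ge1}\Theta_2(1/k)<\infty$.
\end{proof}

\section{Extremal Trajectories}\label{sec:lower}

\subsection{Separated Chains and Exact Realization}

Fix $b:=2^{14}$. A \emph{chain} is a finite or infinite polygonal path in $\R^d$ whose edges are parallel to the coordinate axes and have lengths $\eps_0,\eps_1,\ldots>0$ with $\eps_j/b\le\eps_{j+1}\le\eps_j$. Consecutive edges may be collinear. We parametrize the chain by a map $P$ that traverses the $j$th edge at constant speed during $[j,j+1]$. Its speed is $\eps(t):=\eps_{\lfloor t\rfloor}$, and its \emph{energy} between two times is $\cE(t,t'):=\int_t^{t'}\eps^2$.

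\begin{definition}
A chain is \emph{$M$-separated} if, for all $t<t'$,
\begin{equation}\label{eq:sep}
\cE(t,t')\le M\bigl(D^2+\eps(t)D\bigr),\qquad D:=\|P(t')-P(t)\| .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:realize}
For every $M$ there are $\eta\in(0,\frac12]$ and $c>0$ with the following property. Let $P$ be an infinite $M$-separated chain, let $1\ge\alpha_0\ge\alpha_1\ge\cdots>0$, and put $t_k:=\eta\sum_{j<k}\alpha_j$. Then there are points $p^k$ and a function $H\in C^{1,1}(\R^d)$ with $\Lip(\nabla H)\le1$ such that, for all $k$,
\[
p^{k+1}=p^k-\alpha_k\nabla H(p^k),\qquad \|p^k-P(t_k)\|\le\eps(t_k),\qquad c\,\eps(t_k)\le\|\nabla H(p^k)\|\le\eps(t_k).
\]
\end{proposition}

\begin{proof}
Here $C$ depends only on $M$.

\medskip\noindent\textbf{Step 1: rounding the corners.}
By \eqref{eq:sep}, $P$ is injective, so consecutive edges are orthogonal or point in the same direction. Every convex combination of the values of $\dot P$ on $(t,t+1)$ therefore has norm between $\eps(t)/(2b)$ and $\eps(t)$. If $t'-t\ge\frac12$, then $\cE(t,t')\ge\eps(t)^2/(2b^2)$, and \eqref{eq:sep} gives
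\begin{equation}\label{eq:far}
\eps(t)\le C\|P(t')-P(t)\|,\qquad \cE(t,t')\le C\|P(t')-P(t)\|^2 .
\end{equation}
For $\zeta\in(0,\frac12]$ let $p(t):=\zeta^{-1}\int_t^{t+\zeta}P$. Then $\|p-P\|\le\zeta\eps$, $\|\dot p\|\le\eps$, and $\|\ddot p\|\le2\eps/\zeta$ almost everywhere. By \eqref{eq:far} we can fix $\zeta=\zeta(M)$ so that $\|p(t')-p(t)\|\ge\frac12\|P(t')-P(t)\|$ whenever $t'-t\ge\frac12$. For $t'-t\le\frac12$, the difference quotient of $p$ is one of the convex combinations above. It follows that
\begin{align}
\eps(t)\min\{1,t'-t\}&\le C\|p(t')-p(t)\|&&(t'>t),\label{eq:r1}\\
\cE(t,t')&\le C\|p(t')-p(t)\|^2&&(t'\ge t+1).\label{eq:r2}
\end{align}

\medskip\noindent\textbf{Step 2: the jet.}
Let $\eta\in(0,\frac12]$, to be fixed below, and set
\[
p^k:=p(t_k),\qquad v_k:=\frac{p^k-p^{k+1}}{\alpha_k},\qquad a_k:=-\sum_{j<k}\alpha_j\|v_j\|^2 .
\]
The points $p^k$ are distinct by \eqref{eq:r1}. The vector $-v_k/\eta$ is the mean of $\dot p$ over $[t_k,t_{k+1}]$, so
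\[
\eta\eps(t_k)/(2b)\le\|v_k\|\le\eta\eps(t_k),\qquad \alpha_k\|v_k\|^2\le\eta\,\cE(t_k,t_{k+1}).
\]
Fix $i<j$, and put $\tau:=t_j-t_i$ and $R:=\|p^j-p^i\|$. Since the stepsizes are nonincreasing, $t_{j+1}-t_i\le2\tau$. The bounds on $\dot p$ and $\ddot p$, together with \eqref{eq:r1}, give
\begin{equation}\label{eq:v}
\|v_k-v_i\|\le C\eta\,\eps(t_i)\min\{1,\tau\}\le C\eta R\qquad(i\le k\le j).
\end{equation}
If $\tau\le1$, then
\[
|a_j-a_i-\ip{v_i}{p^j-p^i}|=\Bigl|\sum_{k=i}^{j-1}\alpha_k\ip{v_i-v_k}{v_k}\Bigr|\le C\eta R\,\eps(t_i)\tau\le C\eta R^2 .
\]
If $\tau>1$, the left side is at most $\eta\,\cE(t_i,t_j)+\eta\eps(t_i)R\le C\eta R^2$, by \eqref{eq:r1} and \eqref{eq:r2}. Replacing $v_i$ by $v_j$ changes it by at most $C\eta R^2$, by \eqref{eq:v}. Thus Lemma~\ref{lem:whitney} applies to the jet $(a_k,v_k)$ with constant $C\eta$. Choose $\eta$ with $32C\eta\le1$.
\end{proof}

\subsection{Prescribing the Speed and the Cluster Set}

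We first choose a polygonal path with the desired limit set. We then insert a very long detour, in a very small ball, into each of its segments.

\begin{lemma}\label{lem:guide}
Every approachable set $\Omega$ is the limit set of a bounded injective path in $\R^d\setminus\Omega$ made of consecutive axis-parallel segments $\Sigma_0,\Sigma_1,\ldots$ whose endpoints have dyadic rational coordinates.
\end{lemma}

\begin{lemma}\label{lem:detour}
There is an absolute constant $M_0\ge1$ with the following property. Let $\lambda:=2$ if $d=2$, and $\lambda:=b$ if $d\ge3$. Let $\tau_l\ge0$ satisfy $\sum_{l\ge1}\tau_l\Theta_d(\lambda^{-l})<\infty$. Let $\Sigma\subseteq\R^d$ be an axis-parallel segment of dyadic rational length, and let $0<\rho\le|\Sigma|/8$. Then, for all sufficiently large $i$ and all $i'>i$, the endpoints of $\Sigma$ are joined by an $M_0$-separated chain such that
\begin{enumerate}[label=\textup{(\roman*)}]
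\item its edge lengths are $\lambda^{-l}$ with $i\le l<i'$, and each of these occurs at least $\max\{1,\tau_l\}$ times;
\item its total energy is at most $\rho^2$;
\item it coincides with $\Sigma$ outside the ball of radius $\rho$ about the midpoint of $\Sigma$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:guide} is proved in Appendix~\ref{app:guide}, and Lemma~\ref{lem:detour} in Appendices~\ref{app:plane} and~\ref{app:space}.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and let $\Omega\subseteq\R^d$ be approachable. Let $1\ge\alpha_0\ge\alpha_1\ge\cdots>0$ with $\sum_k\alpha_k=\infty$, and let $\omega_k\ge0$ be nonincreasing with $\sum_k\alpha_k\Theta_d(\omega_k)<\infty$. Then there are a function $H\in C^{1,1}(\R^d)$ with $\Lip(\nabla H)\le1$ and a bounded sequence with $p^{k+1}=p^k-\alpha_k\nabla H(p^k)$ such that
\[
\clust(p^k)=\Omega,\qquad \nabla H|_\Omega=0,\qquad \|\nabla H(p^k)\|\ge\omega_k\quad\text{for all large }k .
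\]
\end{theorem}

\begin{proof}
\textbf{Step 1: the chain.}
Let $\eta,c$ be the constants of Proposition~\ref{prop:realize} for $M=8M_0$. Put $T_k:=\sum_{j<k}\alpha_j$, define $\omega(t):=\omega_k/c$ on $[T_k,T_{k+1})$, and let
\[
\tau_l:=|\{t\ge0:\lambda^{-l-1}<\omega(t)\le\lambda^{-l}\}| .
\]
By \eqref{eq:theta}, $\sum_l\tau_l\Theta_d(\lambda^{-l})\le\lambda^2\int_0^\infty\Theta_d(\omega)<\infty$.

Take the segments $\Sigma_j$ of Lemma~\ref{lem:guide}. The path is injective and avoids its limit set, so $\nu_j:=\dist(\Sigma_j,\bigcup_{|l-j|\ge2}\Sigma_l)$ is positive. Choose $\rho_j>0$ with
\[
\rho_j\le\min\{|\Sigma_j|/8,\ \nu_j/4\},\qquad\rho_{j+1}\le\rho_j/2 .
\]
Choose $i_0<i_1<\cdots$ so that $i_j$ is large enough in Lemma~\ref{lem:detour} for $(\Sigma_j,\rho_j)$. Let $P_j$ be the chain obtained with $i=i_j$ and $i'=i_{j+1}$. The concatenation $P$ of the $P_j$ is a bounded infinite chain. Its limit set is $\Omega$, and $\eps(t)\to0$.

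\medskip\noindent\textbf{Step 2: separation.}
Consider points of $P_j$ and $P_{j'}$ at distance $D$, where $j<j'$.

Suppose $j'=j+1$. By (iii), each of the two chains lies in the cone of half-angle $\arcsin\frac14<\pi/12$ about its segment, with apex at the common endpoint. The two points therefore subtend an angle of at least $\pi/3$ there, and each is within $2D$ of that endpoint. Adding \eqref{eq:sep} for the two parts gives \eqref{eq:sep} with constant $8M_0$.

Suppose $j'\ge j+2$. Then $D\ge\nu_j-2\rho_j\ge2\rho_j$, while the energy between the points is at most $\sum_{l\ge j}\rho_l^2\le D^2$. Hence $P$ is $8M_0$-separated.

\medskip\noindent\textbf{Step 3: the orbit.}
Apply Proposition~\ref{prop:realize}. The times $t_k=\eta T_k$ tend to infinity with gaps at most $\frac12$, and $\eps(t)\to0$. Thus $\clust(p^k)=\Omega$ and $\nabla H(p^k)\to0$, which gives $\nabla H|_\Omega=0$.

Let $t_*:=|\{\omega>\lambda^{-i_0}\}|<\infty$. If $\eps(t)=\lambda^{-l}$, then (i) gives
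\[
t+t_*\ge t_*+\sum_{i_0\le j<l}\tau_j=|\{\omega>\lambda^{-l}\}| .
\]
Since $\omega$ is nonincreasing and right-continuous, $\omega(t+t_*)\le\eps(t)$. For large $k$ we have $\eta T_k+t_*\le T_k$, and so $\|\nabla H(p^k)\|\ge c\,\eps(\eta T_k)\ge c\,\omega(T_k)=\omega_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
(a)$\Rightarrow$(b). Take $n=d$, $A=K=I$, $f\equiv1$, $\chi=2$, and $L_{\nabla h}=1$. Then $\alpha_k:=1/\delta_k=\gamma_k/(2+2\gamma_k)$ is nonincreasing, nonsummable, and less than one. Apply Theorem~\ref{thm:lower} to the sequence $(2+2\gamma_0)\omega_k$, as \eqref{eq:theta} permits. The resulting orbit satisfies $\|p^{k+1}-p^k\|\ge\gamma_k\omega_k$ for large $k$.

Let $\cS$ be a closed ball of radius $R$ about the origin that contains the orbit. Write $\one:=(1,\ldots,1)$. As in \cite[Theorem 4.3]{Tao1}, we let $h$ cancel an affine piece of $g$:
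\[
g(u):=\|u+(R+\gamma_0)\one\|_1,\qquad h(x):=H(x)-\ip{\one}{x}+c_0 .
\]
Assumption~\ref{ass} holds when $c_0$ is large. On $\cS$ we have $\partial g=\{\one\}$ and $\nabla g_{\gamma_k}=\one$. Start from $x^0=p^0$ and $z^0=\one$. Then $z^k=\one$ and $y^{k+1}=0$ for all $k$, so the primal update is $x^{k+1}=\Proj_{\cS}(x^k-\alpha_k\nabla H(x^k))$. By induction $x^k=p^k$. On $\Omega$ we have $\one+\nabla h=\nabla H=0$, which proves stationarity.

(b)$\Rightarrow$(c) follows by summation.

(c)$\Rightarrow$(a). Put $r_k:=\|x^{k+1}-x^k\|/\gamma_k$. Theorem~\ref{thm:upper} and \eqref{eq:theta} give $\sum_k\gamma_k\Theta_d(r_k)<\infty$. Let $\mu_k:=\Theta_d(\omega_k)/\omega_k$, with $\mu_k:=0$ if $\omega_k=0$. This sequence is nonnegative and nonincreasing, so (c) and summation by parts yield
\[
\sum_{k<N}\gamma_k(\omega_k-r_k)\mu_k\le B\mu_0 .
\]
If $r_k\le\omega_k/2$, then $r_k\mu_k\le\frac12\Theta_d(\omega_k)$. Otherwise $r_k\mu_k\le\frac12\Theta_d(2r_k)\le2\Theta_d(r_k)$. Therefore
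\[
\tfrac12\sum_{k<N}\gamma_k\Theta_d(\omega_k)\le B\mu_0+2\sum_k\gamma_k\Theta_d(r_k)
\]
for every $N$, which proves (a).
\end{proof}

\section{Composite and Smooth Specializations}\label{sec:gd}

For $A\ne0$, the variable-smoothing method for $\min_{\cS}(g\circ A+h)$ in \cite[Section 5]{Tao1} is S-FSPS with $f\equiv1$, after a constant is added to $h$. Our examples have $f\equiv1$. Theorem~\ref{thm:main} and Corollary~\ref{cor:rates} therefore hold for that method too. For gradient descent no analogue of \eqref{eq:mild} is needed, and the condition on the cluster set is also necessary.

\begin{theorem}\label{thm:gd}
Let $d\ge2$, let $1\ge\alpha_0\ge\alpha_1\ge\cdots>0$ with $\sum_k\alpha_k=\infty$, let $\omega_k\ge0$ be nonincreasing, and let $\Omega\subseteq\R^d$. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There are a function $h:\R^d\to\R$ with $1$-Lipschitz gradient and a bounded sequence with $x^{k+1}=x^k-\alpha_k\nabla h(x^k)$ such that $\clust(x^k)=\Omega$ and $\|\nabla h(x^k)\|\ge\omega_k$ for all large $k$.
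\item The set $\Omega$ is approachable and $\sum_k\alpha_k\Theta_d(\omega_k)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lower} gives (b)$\Rightarrow$(a). Assume (a), and put $s_k:=\|\nabla h(x^k)\|$. For $i<j$, the descent lemma and the Lipschitz bound on $\nabla h$ give
\[
\sum_{k=i}^{j-1}\alpha_ks_k^2\le2\bigl(h(x^i)-h(x^j)\bigr)\le s_i^2+2\|x^i-x^j\|^2 .
\]
In particular, $u_k:=\sum_{l\ge k}\alpha_ls_l^2$ is finite. If $d=2$, apply Theorem~\ref{thm:packing} with $\xi=x^k$ and $\sigma=s_k$ on $(u_{k+1},u_k]$. In every dimension we get $\sum_k\alpha_k\Theta_d(s_k)<\infty$, and hence $\sum_k\alpha_k\Theta_d(\omega_k)<\infty$.

If some $s_k$ vanishes, then $\Omega$ is a point. Otherwise, the derivative of $t\mapsto h(x^k-t\nabla h(x^k))$ is at most $-(1-t)s_k^2<0$ on $[0,\alpha_k)$. So $h$ decreases strictly along the polygon through the iterates, and this polygon is injective. Its limit set is $\Omega$, because the steps tend to zero. It avoids $\Omega$, because $h=\lim_kh(x^k)$ on $\Omega$.
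\end{proof}

For example, take unit stepsizes. A bounded gradient sequence with $\|\nabla h(x^k)\|\ge k^{-1/2}(\log k)^{-a}$ for all large $k$ exists in the plane exactly when $a>3/2$. In $\R^3$ it exists exactly when $a>1/2$.

\section{Conclusion}\label{sec:conclusion}

One series decides which monotone growth profiles the length of an S-FSPS trajectory can dominate. From dimension three on it is the series in the usual descent estimate. In the plane it carries an additional squared logarithm. Requiring the run to converge, or to have any other given approachable cluster set, does not change the criterion.

The extremal runs are gradient sequences. Thus nonsmooth terms and a changing smoothing parameter produce no further growth profiles under our hypotheses. We do not know whether this remains true in the plane for schedules so slow that \eqref{eq:mild} fails. We have not determined the sharp law for one-dimensional feasible sets. The necessity of approachability is proved for gradient descent only.

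\appendix

\section{Proof of Lemma~\ref{lem:guide}}\label{app:guide}

\begin{proof}
Cut the curve $q$ into consecutive compact arcs $Q_0,Q_1,\ldots$ whose diameters tend to zero. Each $Q_j$ has positive distance $\nu_j$ from the compact set $\Omega\cup\bigcup_{|l-j|\ge2}Q_l$. Let $U_j$ be the open neighborhood of $Q_j$ of radius $\min\{\nu_j/3,2^{-j}\}$. These sets are connected and avoid $\Omega$, and $U_j$ meets $U_l$ exactly when $|j-l|\le1$.

Choose a point with dyadic coordinates in each $U_j\cap U_{j+1}$. For $j\ge1$, join the two chosen points of $U_j$ by a path in $U_j$ along a sufficiently fine dyadic grid. After subdivision, the union of these paths is an infinite, connected, locally finite graph with dyadic vertices. By K\"onig's lemma it contains an infinite simple path. Each $U_j$ meets only finitely many edges, so this path eventually leaves $U_0\cup\cdots\cup U_j$ for good. Being connected, it meets every $U_j$ with $j$ large. The diameters of the $U_j$ tend to zero, so its limit set is $\Omega$.
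\end{proof}

\begin{remark}\label{rem:approachable}\upshape
A continuum is the limit set of a bounded curve in its affine hull: pass through finer and finer finite nets by shorter and shorter steps. If the continuum lies in a hyperplane, add the height $1/(1+t)$ to make the curve injective and disjoint from it. For a sphere, use the radial coordinate as the height.

An approachable set is a continuum, and it is the boundary of the component of its complement that contains $q$. Conversely, let a planar continuum $\Omega$ with more than one point be the boundary of a connected open set. That open set, with $\infty$ added if it is unbounded, is simply connected in the Riemann sphere. Let $\phi$ map the unit disc conformally onto it. The curves $\phi(\{|z|=r\})$ converge to $\Omega$ in Hausdorff distance as $r\uparrow1$. We may therefore take $q(t)=\phi(r(t)e^{it})$, with $r(t)$ increasing to $1$ sufficiently slowly. The same class of sets appears in Vinograd's description of the limit sets of planar flows \cite{Vinograd}.
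\end{remark}

\section{Proof of Lemma~\ref{lem:detour} in the plane}\label{app:plane}

Let $v$ be a unit vector. Call a finite $M$-separated chain \emph{$M$-directed along $v$} if the following holds whenever $t$ is its initial time or $t'$ is its final time: the number $\ip{v}{P(t')-P(t)}$ is nonnegative, and \eqref{eq:sep} remains true with this number in place of $D$. A subdivided segment is $1$-directed along itself. The next lemma holds in every dimension.

\begin{lemma}\label{lem:concat}
If a chain is a concatenation of finitely many chains that are $M$-directed along $v$, then it is $M$-directed along $v$.
\end{lemma}

\begin{proof}
If $[t,t']$ has no junction in its interior, there is nothing to prove. Otherwise cut it at the junctions. Each part begins or ends at an endpoint of its chain. The displacements of the parts along $v$ are nonnegative and sum to $\ip{v}{P(t')-P(t)}\le D$. Add the corresponding inequalities, using that $\eps$ is nonincreasing.
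\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:detour} for $d=2$]
\textbf{Step 1: Hilbert polygons with gaps.}
Put $S_n:=n2^{n-1}$, so that $S_{n+1}=2S_n+2^n$. We define lattice paths $\mathcal H_n\subseteq[0,S_n]^2$, with unit edges, from $(0,0)$ to $(S_n,0)$. The path $\mathcal H_1$ has vertices $(0,0),(0,1),(1,1),(1,0)$. To form $\mathcal H_{n+1}$, write $S=S_n$, $S'=S_n+2^n$, $S''=S_{n+1}$, and visit
\[
(0,0),\ (0,S),\ (0,S'),\ (S,S'),\ (S',S'),\ (S'',S'),\ (S'',S),\ (S'',0).
\]
The first, third, fifth, and seventh pieces are congruent copies of $\mathcal H_n$ in the four corner squares of side $S$ of $[0,S'']^2$. The other three pieces are straight bridges of length $2^n$. By induction, $\mathcal H_n$ has length $\frac32(4^n-2^n)$. In particular, $\mathcal H_{n+1}$ has length at most $6\cdot4^n$.

Let $F(D):=D^2+D$, and consider two points of $\mathcal H_n$ at distance $D$ in the maximum norm. We claim that the arc between them has length at most $24F(D)$, and at most $6F(D)$ if one of them is an endpoint of $\mathcal H_n$. For $n=1$ the arc has length at most $3D$. Assume the claim for $n$, and consider $\mathcal H_{n+1}$.

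For the endpoint bound, take the endpoint $(0,0)$; the other one is treated in the same way. Points of the first copy are covered by induction. For the point $(0,S+t)$ of the first bridge, the arc has length at most $6F(S)+t\le6F(S+t)$. All remaining points have $D\ge2^n$, so the total length suffices.

For the general bound, two points of the same piece need no further argument. Each bridge leaves an adjacent square at a corner, along the prolongation of a side. Hence points of two consecutive pieces are both within $D$ of that corner, and the endpoint bound gives $7F(D)$. Nonconsecutive pieces are at distance at least $\min\{S_n,2^n\}\ge2^{n-1}$, and then $6\cdot4^n\le24D^2$. This proves the claim.

\medskip\noindent\textbf{Step 2: blocks and rows.}
The \emph{block} $\mathcal B_n$ is $\mathcal H_n$ prolonged outward at each end by a horizontal segment of length $2^n$. Its width is $(n+4)2^{n-1}$, its height is smaller than its width, and it has between $4^n$ and $2\cdot4^n$ unit edges.

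The block is $24$-separated. Indeed, the argument for consecutive pieces applies to $\mathcal H_n$ and either added segment. Two points on different added segments bound an arc of length at most $6F(S_n)+D-S_n\le6F(D)$. The block is also $24$-directed along $(1,0)$, since a point outside the first segment is at horizontal distance at least $2^n$ from the start, and likewise at the other end.

These properties are invariant under scaling. By Lemma~\ref{lem:concat}, a \emph{row} of consecutive translates of $\eps\mathcal B_n$ is $24$-directed along $(1,0)$.

\medskip\noindent\textbf{Step 3: teeth.}
Take a row with edge length $\eps$, width $X$, height at most $w$, and energy $\cE$. Let $\beta$ be a multiple of $\eps$ with
\begin{equation}\label{eq:beta}
2w+\sqrt{\cE}\le\beta\le X .
\end{equation}
The associated \emph{tooth} visits
\[
(0,0),\ (0,\beta),\ (X,\beta),\ (X,2\beta),\ (0,2\beta),\ (0,3\beta).
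\]
Its second piece is the row. The other four are straight and are divided into edges of length $\eps$. Each piece has energy at most $\beta^2$.

We check that the tooth is $49$-directed along $(0,1)$. Nonconsecutive pieces are at distance at least $\beta/2$, which gives \eqref{eq:sep} with constant $20$. Of two consecutive pieces, one is vertical and the other is $24$-directed horizontally. Let $o$ be their common endpoint, $a$ a point of the horizontally directed piece, $a'$ a point of the vertical piece, and $D:=\|a-a'\|$. The horizontal distance from $a$ to $o$ is at most $D$, so the energy $\cE_1$ between them is at most $24(D^2+\eps D)$. The energy between $o$ and $a'$ is
\[
\eps\|a'-o\|\le\eps D+\eps\|a-o\|\le\eps D+\cE_1 .
\]
Thus the tooth is $49$-separated. It is directed because its three middle pieces have heights in $[\beta,2\beta]$ and its total energy is at most $5\beta^2$.

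\medskip\noindent\textbf{Step 4: one tooth for each edge length.}
Put $r:=\rho/3$ and $m_l:=4^{-l}\tau_l$. The hypothesis says that $\sum_ll^2m_l<\infty$. Let $n=n_l$ be the least positive integer with $2^n/(n+4)\ge2^{l-1}m_l/r$. By minimality,
\[
\frac{2^{n-l}}{n+4}\le2^{-l}+\frac{m_l}{r}.
\]
In particular $n_l=O(l)$. Here and below, implied constants do not depend on $l$.

The block $2^{-l}\mathcal B_n$ has width $w_l:=(n+4)2^{n-l-1}$. Form a row of $\lceil r/w_l\rceil$ such blocks. Its width lies in $[r,r+w_l]$, and it has at least $4^nr/w_l\ge\tau_l$ edges. Writing $\cE_l$ for its energy, we have
\[
w_l=O\bigl(l^2(2^{-l}+m_l)\bigr),\qquad
\cE_l\le4(r+w_l)\frac{2^{n-l}}{n+4}=O(2^{-l}+m_l).
\]
Let $\beta_l$ be $2w_l+\sqrt{\cE_l}$ rounded up to a multiple of $2^{-l}$. The Cauchy--Schwarz inequality gives $\sum_l\sqrt{m_l}<\infty$, and hence $\sum_l\beta_l<\infty$.

Take $i$ so large that $3\sum_{l\ge i}\beta_l\le r$, that $2^{-i}|\Sigma|\le r^2$, and that $|\Sigma|/2$ is a multiple of $2^{-i}$. Then \eqref{eq:beta} holds for all $l\ge i$, and each of these rows has width at most $2r$. We may assume that $\Sigma$ points upward. Follow it to its midpoint with edges of length $2^{-i}$. Then traverse the teeth with $l=i,\ldots,i'-1$, and finish along $\Sigma$ with edges of length $2^{-(i'-1)}$.

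By Lemma~\ref{lem:concat} this chain is $49$-separated, and (i) holds by construction. Its energy is at most $r^2+5\sum_{l\ge i}\beta_l^2\le\rho^2$. The teeth lie within $\sqrt5\,r<\rho$ of the midpoint. This proves (ii) and (iii).
\end{proof}

\section{Proof of Lemma~\ref{lem:detour} in higher dimensions}\label{app:space}

\begin{proof}
It suffices to work in a three-dimensional affine subspace that contains $\Sigma$ and is parallel to three coordinate axes. The \emph{spindle} of a segment $[a,a']$ is the union of the closed balls with centers $z\in[a,a']$ and radii $\frac14\dist(z,\{a,a'\})$. It contains the ball of radius $\|a-a'\|/8$ about the midpoint, and it lies within that distance of the segment. It also lies in the cone of half-angle $\pi/12$ about the segment at either endpoint. Hence the spindles of two distinct edges of a cubic lattice can meet only at a common endpoint.

\medskip\noindent\textbf{Step 1: a generator with $b^2$ edges.}
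Choose a self-avoiding lattice path with $16(b-1)$ edges in $\{0,\ldots,511\}^2$ that starts at the origin. An initial part of the row-by-row traversal will do, since $512^2=16b$. Begin with the straight lattice path from $0$ to $(b,0,0)$. For each $x=b/2+2j$ with $0\le j<512$, replace the edge from $(x,0,0)$ to $(x+1,0,0)$ as follows: run along the chosen path in $\{x\}\times\mathbb Z^2$, step to $\{x+1\}\times\mathbb Z^2$, and run back along the same path.

The resulting \emph{generator} is self-avoiding and has $b+512\cdot32(b-1)=b^2$ edges. Its first and last edges lie on the axis. Every edge off the axis is within $b/8-1$ of the midpoint. Therefore the spindle of each edge lies in the spindle of $[0,(b,0,0)]$.

\medskip\noindent\textbf{Step 2: stopped substitution.}
Choose an integer power $r$ of $b$ with $r\le\rho/2$. Let $\Sigma'$ be the subsegment of $\Sigma$ of length $r$ that starts at the midpoint. Replace $\Sigma'$ by a similar axis-parallel copy of the generator, then do the same to each new edge, and so on. Descendants of a segment lie in its spindle. By induction, each generation is a self-avoiding lattice path.

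Assign the interval $[0,r^2)$ to $\Sigma'$, and divide the interval of each segment equally among its $b^2$ children, in order. The interval of a segment $J$ then has length $|J|^2$.

Put $q_l:=\lfloor\tau_l\rfloor+1$. Take $i$ so large that $\sum_{l\ge i}q_lb^{-2l}\le r^2$, that $b^{-i}|\Sigma|\le r^2$, and that $|\Sigma|/2$ is a multiple of $b^{-i}$. Given $i'>i$, increase $q_{i'-1}$ until $\sum_{i\le l<i'}q_lb^{-2l}=r^2$. Partition $[0,r^2)$ from left to right into $q_i$ intervals of length $b^{-2i}$, then $q_{i+1}$ intervals of length $b^{-2i-2}$, and so on. Each left endpoint is a multiple of the length of its interval, so each interval belongs to a descendant of $\Sigma'$. These descendants form a chain of energy $r^2$ joining the endpoints of $\Sigma'$.

\medskip\noindent\textbf{Step 3: separation.}
First and last descendants have the direction of their ancestor. Consecutive edges of the chain are therefore orthogonal or point in the same direction. This gives \eqref{eq:sep}, with constant $2$, for points on equal or consecutive edges.

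Now take points at distance $D$ on nonconsecutive edges $J,J'$, with $J$ first. Let $\widehat J$ be the ancestor of $J'$ in the generation of $J$, possibly $J'$ itself.

Suppose that $\widehat J$ does not immediately follow $J$ in that generation. Consider the first generation in which the ancestors of $J$ and $J'$ are neither equal nor consecutive, and let $s$ be their length. They are disjoint edges of a lattice of mesh $s$, so $D\ge s-2s/8$. The part of the chain from $J$ to $J'$ descends from at most two segments of length $bs$. Its energy is thus at most $2b^2s^2\le4b^2D^2$.

Suppose instead that $\widehat J$ immediately follows $J$. Then $J'\ne\widehat J$. No edge length is skipped, so the edge after $J$ in the chain is the first child of $\widehat J$. Hence $J'$ lies in the spindle of another child. That child is disjoint from $J$, and both are unions of edges of one lattice of mesh $|J|/b$. It follows that $D\ge7|J|/(8b)$, while the energy is at most $2|J|^2\le4b^2D^2$.

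The chain is therefore $4b^2$-separated. Since it lies in the spindle of $\Sigma'$, it is $16b^2$-directed along $\Sigma$. Divide the part of $\Sigma$ before $\Sigma'$ into edges of length $b^{-i}$, and the part after $\Sigma'$ into edges of length $b^{-(i'-1)}$. By Lemma~\ref{lem:concat}, the whole chain is $16b^2$-separated. It satisfies (i) and (iii), and its energy is at most $2r^2\le\rho^2$. Thus $M_0:=16b^2$ works in all dimensions.
\end{proof}

\section{Proof of Corollary~\ref{cor:rates}}\label{app:rates}

\begin{proof}
For large $N$ put $\epsilon_N:=\Gamma_N^{-1/2}(\log\Gamma_N)^{-a_d}$. For each fixed $t>0$ we have $\Gamma_N\Theta_d(t\epsilon_N)\to4^{-a_d}t^2$.

(i) Let $r_k:=\|x^{k+1}-x^k\|/\gamma_k$. Since $\Theta_d(s)/s$ is nondecreasing, $r_k\le\omega+\omega\Theta_d(r_k)/\Theta_d(\omega)$ for every $\omega>0$. Taking $\omega=t\epsilon_N$, we obtain, for each $m$,
\[
\limsup_{N\to\infty}\frac{\cL_N}{\Gamma_N\epsilon_N}\le t+\frac4t\sum_{k\ge m}\gamma_k\Theta_d(r_k).
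\]
The series converges by Theorem~\ref{thm:upper}. Let $m\to\infty$ and then $t\to0$.

(ii) Choose large indices $N_1<N_2<\cdots$ with $\sum_j\rho_{N_j}\le1$, and set $\omega_k:=2\max\{\rho_{N_j}\epsilon_{N_j}:N_j>k\}$. By \eqref{eq:theta},
\[
\sum_k\gamma_k\Theta_d(\omega_k)\le4\sum_j\rho_{N_j}\Gamma_{N_j}\Theta_d(\epsilon_{N_j})<\infty .
\]
The run from Theorem~\ref{thm:main}(b) satisfies $\cL_{N_j}\ge2\rho_{N_j}\epsilon_{N_j}(\Gamma_{N_j}-O(1))$, which suffices.

(iii) Let $\omega_k:=t\,\Gamma_k^{-1/2}(\log\Gamma_k)^{-a}$ for large $k$, with constant initial terms chosen to keep the sequence nonincreasing. Comparison with integrals shows that
\[
\sum_{k<N}\gamma_k\omega_k\sim\frac{2t\sqrt{\Gamma_N}}{(\log\Gamma_N)^{a}},
\]
and that $\sum_k\gamma_k\Theta_d(\omega_k)$ converges exactly when $2(a-a_d)>1$. For existence, use (a)$\Rightarrow$(b) of Theorem~\ref{thm:main} with $t=1$. For necessity, use (c)$\Rightarrow$(a) with $t=\frac14$.
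\end{proof}

\end{document}
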